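\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem*{rem}{Remark}
\newcommand{\bg}[1]{\boldsymbol{\mathbf{#1}}}

\begin{document}

\title{A Short Proof of the Region of Attraction Characterization for Load Tap-Changer Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the continuous-time dynamics of load tap-changers (LTCs) in a lossless network whose loads are inductive and form a connected subgraph. A theorem of Cui, Zamzam, Cavraro, and Bernstein states that if no secondary voltage is below its set-point at some tap position, then the orthant above that position is a region of attraction (ROA) of the largest equilibrium. We give a short, self-contained proof. It rests on one inequality along the ray from the given position through the largest equilibrium. It needs no earlier ROA theorem, no topological or holomorphic fixed-point theorem, no eigenvalue argument, and no assumption that the equilibria are isolated. The corner of the orthant must be left out when it is itself a lower equilibrium, and this is the only exception. The same inequality shows that all lower equilibria are unstable, and that the largest one is asymptotically stable whenever some other tap position also meets all set-points.
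\end{abstract}

\begin{IEEEkeywords}
Load tap changer, monotone system, region of attraction, voltage stability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{fter} a disturbance, load tap-changers (LTCs) adjust their ratios to bring distribution voltages back to their set-points. This restores load on a weakened transmission network and can end in voltage collapse \cite{vancutsem}. Collapse is possible even when an equilibrium survives the disturbance, because the taps may start outside its region of attraction (ROA). One therefore wants ROAs that are easy to certify.

For networks of LTCs, Liu and Vu \cite{liu} considered a tap position $\bg{p}$ at which no secondary voltage is below its set-point. They showed that the orthant above $\bg{p}$ is an ROA of the largest equilibrium $\bg{\alpha}$, provided that it contains no other equilibrium. Cui, Zamzam, Cavraro, and Bernstein \cite[Thm.~2]{cui} removed the proviso, and showed that all equilibria except $\bg{\alpha}$ are unstable \cite[Thm.~3]{cui}.\footnote{A journal version appeared as \cite{cuijournal}. All numbering and comparisons here refer to the preprint \cite{cui}, and the results of \cite{liu} are described as reported there.} Their proof verifies the hypothesis of Liu and Vu by counting equilibria. The count uses Brouwer's theorem, a uniqueness theorem for fixed points of holomorphic maps, a connectedness lemma, and the assumption that the equilibria are isolated.

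There are lighter ways to count. The equilibria are the fixed points of an increasing concave power flow map, and Krasnosel'skii \cite{kras} and Kennan \cite{kennan} give elementary uniqueness arguments for maps of this type. The closest work we know is that of Com\u{a}nescu \cite{comanescu}. He uses Perron--Frobenius theory to rule out three ordered fixed points of the power flow map in the irreducible case \cite[Thm.~3.5]{comanescu}. He then uses the segment between two fixed points to find a domain of attraction for the fixed-point iteration \cite[Thm.~2.6]{comanescu}. Matveev \emph{et al.} \cite{matveev} prove uniqueness of the stable equilibrium for a differential equation driven by the power flow residual, assuming hyperbolicity and loads of one sign. These dynamics have the same equilibria as the LTC system but different trajectories. To reach the LTC theorem from them, one still needs a convergence theorem such as that of \cite{liu}.

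We prove convergence directly, without first counting equilibria. The contribution has two parts. First, we show by one line of algebra that, along the ray from $\bg{p}\neq\bg{\alpha}$ through $\bg{\alpha}$, all taps move up strictly between $\bg{p}$ and $\bg{\alpha}$ and all taps move down beyond $\bg{\alpha}$. Second, we deduce the ROA theorem from this fact. The equilibrium count and the instability theorem follow at once, and no isolation assumption is needed. We also make explicit a one-point exception that the statement in \cite{cui} omits: if $\bg{p}$ is itself a lower equilibrium, the solution starting exactly at $\bg{p}$ stays there.

The other ingredients are classical, and we prove them where they are used. They are Tarski's construction of a largest fixed point \cite{tarski}, invariant boxes for monotone systems \cite{smith}, the comparison of upper and lower limits known as the fluctuation method \cite{hirsch}, and the device of sliding along a ray until first contact \cite{kras,kennan}.

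Section~\ref{sect:model} sets up the model, and Section~\ref{sect:roa} presents the ray inequality and the theorems. Section~\ref{sect:example} shows by example that their restrictions are needed. The appendices complete the proofs.

\section{Notation and System Modeling} \label{sect:model}

\subsection{Notation}

Boldface letters denote vectors and matrices, and $[\bg{x}]$ is the diagonal matrix with diagonal $\bg{x}$. The vectors of zeros and ones are $\bg{0}$ and $\bg{1}$. Inequalities, suprema, and upper and lower limits are taken entry by entry. In particular, $\bg{x}<\bg{y}$ means $x_i<y_i$ for \emph{every} $i$. The orthant with corner $\bg{p}$ is $\mathcal{A}(\bg{p})=\{\bg{r}:\bg{r}\ge\bg{p}\}$.

\subsection{System Modeling}

The model is that of \cite{cui}. A connected lossless network has load buses $1,\ldots,n$ and at least one generator bus $k>n$. The subgraph on the load buses is also connected. We have $b_{ik}=b_{ki}>0$ if a line joins buses $i$ and $k$, and $b_{ik}=0$ otherwise. The generator voltages $V_k>0$ are fixed, and $\bar{V}$ is the largest of them. Load $i$ is an inductive susceptance $b_{s,i}>0$ behind an LTC with ratio $r_i>0$.

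Let $\tilde{\bg{B}}$ be the $n\times n$ matrix with off-diagonal entries $-b_{ik}$ and diagonal entries $\sum_k b_{ik}$, where the sum runs over all buses. Let $h_i=\sum_{k>n}b_{ik}V_k$, so that $\bg{h}$ is nonnegative and nonzero. The primary load voltages $\bg{V}(\bg{r})$ solve
\begin{align} \label{eq:network}
    \bg{B}(\bg{r})\bg{V}(\bg{r})=\bg{h}, \qquad
    \bg{B}(\bg{r})=\tilde{\bg{B}}+[\bg{b}_s][\bg{r}]^{-2}.
\end{align}
We use the standard fact that
\begin{align} \label{eq:positive}
    \bg{B}(\bg{r})^{-1}>0 \quad \text{for all } \bg{r}>\bg{0}.
\end{align}
To check it, write $\bg{B}(\bg{r})=\bg{D}(\bg{I}-\bg{N})$, where $\bg{D}$ is the diagonal part. Then $\bg{N}\ge0$ has row sums less than one, so the inverse is $\sum_{k\ge0}\bg{N}^k\bg{D}^{-1}$. This is positive because the load subgraph is connected.

With time constants $T_i>0$ and secondary set-points $V_{0,i}>0$, the taps obey
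\begin{align*}
    T_i\dot{r}_i=V_i(\bg{r})/r_i-V_{0,i}.
\end{align*}
Replacing $r_i$, $b_{s,i}$, $T_i$ by $V_{0,i}r_i$, $V_{0,i}^2b_{s,i}$, $T_i/V_{0,i}^2$ preserves the voltages and the order of tap positions, and makes every set-point equal to one. Without loss of generality, the dynamics are therefore
\begin{align} \label{eq:dynamics}
    \dot{r}_i=\frac{V_i(\bg{r})-r_i}{T_ir_i}, \qquad i=1,\ldots,n.
\end{align}
The set of equilibria, and the set of positions that meet all set-points, are
\begin{align*}
    \mathcal{M}&=\{\bg{r}>\bg{0}:\bg{V}(\bg{r})=\bg{r}\},\\
    \mathcal{P}&=\{\bg{r}>\bg{0}:\bg{V}(\bg{r})\ge\bg{r}\}.
\end{align*}

\begin{defi}
An ROA of $\bg{r}^*\in\mathcal{M}$ is a set such that every solution of \eqref{eq:dynamics} starting in it exists and remains in it for all $t\ge0$, and converges to $\bg{r}^*$.
\end{defi}

The definition in \cite{cui} presupposes that $\bg{r}^*$ is asymptotically stable. We do not assume this, and treat stability in Theorem~\ref{thm:stability}.

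\subsection{Problem Statement}

Given $\bg{p}\in\mathcal{P}$, we want to determine:
\begin{itemize}
    \item the limit of each solution that starts in $\mathcal{A}(\bg{p})$;
    \item which equilibria can be stable.
\end{itemize}

\section{Characterization of ROA} \label{sect:roa}

We begin with two known facts: voltages increase with tap ratios, and there is a largest equilibrium \cite[Prop.~2]{liu}.

\begin{pro} \label{pro:basic}
(a) For $\bg{r}>\bg{0}$ we have $\bg{0}<\bg{V}(\bg{r})\le\bar{V}\bg{1}$. If $\bg{r}\le\bg{r}'$ and $\bg{r}\ne\bg{r}'$, then $\bg{V}(\bg{r})<\bg{V}(\bg{r}')$.

(b) If $\mathcal{P}$ is nonempty, it has a largest element $\bg{\alpha}$. This element is an equilibrium, and $\bg{p}<\bg{\alpha}$ for every other $\bg{p}\in\mathcal{P}$.
\end{pro}
\begin{proof}
(a) The bounds follow from \eqref{eq:positive}, since $\bg{h}\ne\bg{0}$ and $\bg{0}\le\bg{h}\le\bar{V}\bg{B}(\bg{r})\bg{1}$. So does monotonicity, since
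\begin{align*}
    \bg{B}(\bg{r}')\big(\bg{V}(\bg{r}')-\bg{V}(\bg{r})\big)
    =\big(\bg{B}(\bg{r})-\bg{B}(\bg{r}')\big)\bg{V}(\bg{r})
\end{align*}
is nonnegative and nonzero.

(b) By (a), $\bg{\alpha}=\sup\mathcal{P}$ is finite. For all $\bg{p}\in\mathcal{P}$ we have $\bg{V}(\bg{\alpha})\ge\bg{V}(\bg{p})\ge\bg{p}$, so $\bg{V}(\bg{\alpha})\ge\bg{\alpha}$. Applying $\bg{V}$ again gives $\bg{V}(\bg{\alpha})\in\mathcal{P}$, and hence $\bg{V}(\bg{\alpha})=\bg{\alpha}$. If $\bg{p}\ne\bg{\alpha}$, then $\bg{p}\le\bg{V}(\bg{p})<\bg{V}(\bg{\alpha})=\bg{\alpha}$.
\end{proof}

From now on $\mathcal{P}$ is nonempty. The next lemma is the key step.

\begin{lem} \label{lem:ray}
Let $\bg{p}\in\mathcal{P}\setminus\{\bg{\alpha}\}$ and $\bg{z}_\lambda=\bg{p}+\lambda(\bg{\alpha}-\bg{p})$. Then $\bg{V}(\bg{z}_\lambda)>\bg{z}_\lambda$ for $0<\lambda<1$, and $\bg{V}(\bg{z}_\lambda)<\bg{z}_\lambda$ for $\lambda>1$.
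\end{lem}
\begin{proof}
Put $\bg{S}(\bg{r})=\tilde{\bg{B}}-[\bg{b}_s][\bg{\alpha}]^{-1}[\bg{r}]^{-1}$. Since $\bg{h}=\bg{B}(\bg{\alpha})\bg{\alpha}$, every $\bg{r}>\bg{0}$ satisfies
\begin{align}
    \bg{B}(\bg{r})\big(\bg{V}(\bg{r})-\bg{r}\big)
    &=\bg{B}(\bg{\alpha})\bg{\alpha}-\bg{B}(\bg{r})\bg{r} \nonumber\\
    &=\bg{S}(\bg{r})(\bg{\alpha}-\bg{r}). \label{eq:secant}
\end{align}
Let $\bg{d}=\bg{\alpha}-\bg{p}>\bg{0}$ and $\bg{w}_\lambda=(\bg{V}(\bg{z}_\lambda)-\bg{z}_\lambda)/(1-\lambda)$. Note that $\bg{w}_0\ge\bg{0}$ and $\bg{\alpha}-\bg{z}_\lambda=(1-\lambda)\bg{d}$. For $\lambda>0$, moving from $\bg{p}$ to $\bg{z}_\lambda$ raises each diagonal entry of $\bg{S}$, lowers each diagonal entry of $\bg{B}$, and changes no other entry. For $0<\lambda\ne1$, identity \eqref{eq:secant} therefore gives
\begin{align*}
    \bg{B}(\bg{z}_\lambda)\bg{w}_\lambda
    =\bg{S}(\bg{z}_\lambda)\bg{d}
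    >\bg{S}(\bg{p})\bg{d}
    =\bg{B}(\bg{p})\bg{w}_0
    \ge\bg{B}(\bg{z}_\lambda)\bg{w}_0.
\end{align*}
By \eqref{eq:positive}, $\bg{w}_\lambda>\bg{w}_0\ge\bg{0}$.
\end{proof}

The lemma prevents a solution from stalling below $\bg{\alpha}$, which yields the main theorem \cite[Thm.~2]{cui}.

\begin{thm} \label{thm:roa}
Let $\bg{p}\in\mathcal{P}$. Every solution starting in $\mathcal{A}(\bg{p})$ exists and remains in $\mathcal{A}(\bg{p})$ for all $t\ge0$. It converges to $\bg{\alpha}$, unless $\bg{p}\in\mathcal{M}\setminus\{\bg{\alpha}\}$ and it is the constant solution $\bg{p}$.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:roa}.
\end{proof}

Thus $\mathcal{A}(\bg{p})$ is an ROA of $\bg{\alpha}$ when $\bg{p}\notin\mathcal{M}\setminus\{\bg{\alpha}\}$. In the remaining case $\mathcal{A}(\bg{p})\setminus\{\bg{p}\}$ is an ROA, because a solution tending to $\bg{\alpha}$ cannot pass through another equilibrium. Applying the theorem to constant solutions gives the equilibrium count on which the original proof was built \cite[Lem.~1]{cui}.

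\begin{cor}
For $\bg{p}\in\mathcal{P}$, the only equilibria in $\mathcal{A}(\bg{p})$ are $\bg{\alpha}$ and possibly $\bg{p}$.
\end{cor}

The same ray gives the stability results of \cite[Thm.~3]{cui} and \cite[Props.~3, 4]{liu}.

\begin{thm} \label{thm:stability}
Every point of $\mathcal{M}\setminus\{\bg{\alpha}\}$ is unstable. If $\mathcal{P}\ne\{\bg{\alpha}\}$, then $\bg{\alpha}$ is asymptotically stable. This condition holds whenever the Jacobian of \eqref{eq:dynamics} at $\bg{\alpha}$ is nonsingular.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:stability}.
\end{proof}

\begin{rem}
Identity \eqref{eq:secant} is the secant form of the power flow residual $\bg{h}-\bg{B}(\bg{r})\bg{r}$; compare \cite[Eq.~(4.1)]{comanescu}. This residual is concave. When $\bg{p}$ is an equilibrium, the residual vanishes at both $\bg{p}$ and $\bg{\alpha}$, and Lemma~\ref{lem:ray} reduces to the familiar concavity argument along a segment. At a general $\bg{p}\in\mathcal{P}$ the residual can have negative entries. The comparison $\bg{B}(\bg{p})\bg{w}_0\ge\bg{B}(\bg{z}_\lambda)\bg{w}_0$ is what lets one argument cover all of $\mathcal{P}$. The lemma also shows that $\mathcal{P}$ is star-shaped about $\bg{\alpha}$, which strengthens the connectedness shown in the proof of \cite[Lem.~4]{cui}.
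\end{rem}

\section{A Two-Bus Example} \label{sect:example}

Connect a generator with voltage $E$ to a load with $b_s=4$ by a line of susceptance one, and let $T=1$. Then
\begin{align*}
    V(r)=\frac{Er^2}{r^2+4}, \qquad \dot{r}=\frac{Er}{r^2+4}-1.
\end{align*}

For $E=5$ we have $\mathcal{P}=[1,4]$, $\mathcal{M}=\{1,4\}$, and $\alpha=4$. The solution starting at $p=1$ is constant, so the exception in Theorem~\ref{thm:roa} cannot be removed. Moreover, neither $V$ nor the vector field is concave on $\mathcal{P}$: their second derivatives are positive at $r=1$ and $r=4$, respectively. Results on concave systems therefore do not apply to \eqref{eq:dynamics} as it stands.

For $E=4$ we have $\dot{r}=-(r-2)^2/(r^2+4)$ and $\mathcal{P}=\{2\}$. The equilibrium attracts $\mathcal{A}(2)$, as Theorem~\ref{thm:roa} asserts, but it is unstable from below. Hence the condition $\mathcal{P}\ne\{\bg{\alpha}\}$ in Theorem~\ref{thm:stability} cannot be dropped.

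\section{Conclusion}

For the lossless model with inductive loads and a connected load subgraph, the ROA theorem of Cui \emph{et al.} follows from monotonicity of the voltages and the sign of the vector field along one ray. The argument holds whether or not the equilibria are isolated. It identifies the one exceptional initial condition, and it gives the equilibrium count and the stability results as consequences. Discrete tap steps and the full power flow equations are not covered.

\appendices

\section{Supporting Lemma} \label{app:box}

\begin{lem} \label{lem:box}
Let $\bg{0}<\bg{a}\le\bg{c}$, with $\bg{V}(\bg{a})\ge\bg{a}$ and $\bg{V}(\bg{c})\le\bg{c}$. A solution of \eqref{eq:dynamics} starting in the box $\{\bg{a}\le\bg{r}\le\bg{c}\}$ exists and remains there for all $t\ge0$. Its limits $\bg{l}=\liminf_{t\to\infty}\bg{r}(t)$ and $\bg{u}=\limsup_{t\to\infty}\bg{r}(t)$ satisfy
\begin{align*}
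    \bg{V}(\bg{l})\le\bg{l}, \qquad \bg{V}(\bg{u})\ge\bg{u}.
\end{align*}
\end{lem}
\begin{proof}
By monotonicity, $\bg{V}$ maps the box into itself. In \eqref{eq:dynamics}, replace $\bg{V}(\bg{r})$ by $\bg{V}(\pi(\bg{r}))$, where $\pi$ is the projection onto the box. The new field is locally Lipschitz. It has $\dot{r}_i>0$ when $r_i<a_i$, and $\dot{r}_i<0$ when $r_i>c_i$. Its solutions therefore cannot leave the box, so those starting there exist for all $t\ge0$. On the box the two fields agree, and the first claim follows from uniqueness of solutions.

Let $\gamma<V_i(\bg{l})$. Since $\bg{V}$ is monotone and continuous, $V_i(\bg{r}(t))\ge\gamma$ for all large $t$. By \eqref{eq:dynamics},
\begin{align*}
    \big(r_i(t)-\gamma\big)\exp\int_0^t\frac{d\tau}{T_ir_i(\tau)}
\end{align*}
is then eventually nondecreasing, and so is bounded below. The exponential tends to infinity because $r_i\le c_i$. Hence $l_i\ge\gamma$, which proves $l_i\ge V_i(\bg{l})$. The same argument with $\gamma>V_i(\bg{u})$ and the inequalities reversed gives $u_i\le V_i(\bg{u})$.
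\end{proof}

\section{Proof of Theorem~\ref{thm:roa}} \label{app:roa}

\begin{proof}
Let $\bg{r}(0)\ge\bg{p}$. Apply Lemma~\ref{lem:box} with $\bg{a}=\bg{p}$ and any $\bg{c}$ above both $\bg{r}(0)$ and $\bar{V}\bg{1}$. This shows that $\mathcal{A}(\bg{p})$ is positively invariant for every $\bg{p}\in\mathcal{P}$. It also gives $\bg{u}\in\mathcal{P}$, so
\begin{align*}
    \bg{p}\le\bg{l}\le\bg{u}\le\bg{\alpha}.
\end{align*}
It remains to prove $\bg{l}\ge\bg{\alpha}$. We may assume that $\bg{p}\ne\bg{\alpha}$ and, excluding the stated exception, that $\bg{r}(t_0)\ne\bg{p}$ for some $t_0$.

We have $\bg{V}(\bg{r}(t_0))>\bg{V}(\bg{p})\ge\bg{p}$, so $\dot{r}_i(t_0)>0$ for each $i$ with $r_i(t_0)=p_i$. At a slightly later time $t_1$ we thus have $\bg{r}(t_1)>\bg{p}$, and hence $\bg{r}(t_1)\ge\bg{z}_\epsilon$ for some $\epsilon\in(0,1)$. By Lemma~\ref{lem:ray}, $\bg{z}_\epsilon\in\mathcal{P}$. Therefore $\mathcal{A}(\bg{z}_\epsilon)$ is positively invariant and $\bg{l}\ge\bg{z}_\epsilon$.

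Take the largest $\lambda\in[\epsilon,1]$ with $\bg{z}_\lambda\le\bg{l}$. If $\lambda<1$, then Lemma~\ref{lem:box}, monotonicity, and Lemma~\ref{lem:ray} give
\begin{align*}
    \bg{l}\ge\bg{V}(\bg{l})\ge\bg{V}(\bg{z}_\lambda)>\bg{z}_\lambda,
\end{align*}
so $\lambda$ could be increased. Hence $\lambda=1$ and $\bg{l}\ge\bg{\alpha}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stability}} \label{app:stability}

\begin{proof}
Let $\bg{p}\in\mathcal{M}\setminus\{\bg{\alpha}\}$. The points $\bg{z}_\lambda$ with $\lambda>0$ come arbitrarily close to $\bg{p}$, and by Theorem~\ref{thm:roa} the solutions starting at them converge to $\bg{\alpha}$. So $\bg{p}$ is unstable.

Now let $\bg{p}$ be any point of $\mathcal{P}\setminus\{\bg{\alpha}\}$. Since $\bg{p}<\bg{\alpha}$, the boxes $\{\bg{z}_{1-\epsilon}\le\bg{r}\le\bg{z}_{1+\epsilon}\}$ with $0<\epsilon<1$ form a neighborhood base at $\bg{\alpha}$. They are positively invariant by Lemmas~\ref{lem:ray} and~\ref{lem:box}. They lie in $\mathcal{A}(\bg{p})\setminus\{\bg{p}\}$, so all solutions in them converge to $\bg{\alpha}$. Thus $\bg{\alpha}$ is asymptotically stable.

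Finally, suppose the Jacobian at $\bg{\alpha}$ is nonsingular. By the inverse function theorem, the vector field equals $\delta\bg{1}$, for some $\delta>0$, at a point near $\bg{\alpha}$. That point lies in $\mathcal{P}\setminus\{\bg{\alpha}\}$.
\end{proof}

\end{document}
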